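\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\cw}{\mathsf{w}}

\title{Stepsize-Based Acceleration Is a Euclidean Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can be accelerated at every stopping time by the choice of stepsizes alone. We show that this fails for steepest descent in non-Euclidean norms. Consider $\ell_p$-sums, $1<p<\infty$, of copies of a finite-dimensional normed space $E$. Unless $p=2$ and $E$ is Euclidean, every predetermined nonnegative schedule has worst-case error $\Omega(\|\bm x_0-\bm x^*\|^2/T^{1-\nu})$ on smooth convex functions, for some $\nu>0$. For $p=2$ and any non-Euclidean $E$, however close to Euclidean, a \emph{single} function defeats all nonnegative stepsize sequences at once. This covers line search and every adaptive or randomized rule. Under quadratic growth with condition number $\kappa$, we prove in both settings that $\Omega(\kappa)$ steps are needed to reduce the error by a constant factor. The constant stepsize is therefore optimal up to a constant.
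\end{abstract}

\tableofcontents

\section{Introduction}

We study the problem
\begin{equation}
\mathop{\text{minimize}}_{\bm x\in X}~f(\bm x),
\end{equation}
where $(X,\|\cdot\|)$ is a finite-dimensional real normed space and $f$ is convex and $1$-smooth, meaning that $\|\nabla f(\bm x)-\nabla f(\bm y)\|_*\le\|\bm x-\bm y\|$. Let $\bm x^*$ be a minimizer, $f^*$ the optimal value, and $X^\star$ the set of minimizers. The counterpart of gradient descent (GD) in this geometry is \emph{steepest descent}:
\begin{equation}\label{eq:SD}
\bm x_{t+1}=\bm x_t-\alpha_t\nabla f(\bm x_t)^{\#},\qquad
\bm g^{\#}\in\arg\max_{\bm v\in X}\Big\{\langle\bm g,\bm v\rangle-\tfrac12\|\bm v\|^2\Big\},
\end{equation}
with stepsizes $\alpha_t\ge0$. Methods of this form appear in block coordinate descent \cite{N12}, in network flow algorithms \cite{KLOS}, and in optimizers for neural networks \cite{BN}. In every norm, the choice $\alpha_t\equiv1$ gives \cite{KLOS}
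\begin{equation}\label{eq:textbook}
f(\bm x_T)-f^*\le O(D^2/T),\qquad D:=\sup\{\dist(\bm x,X^\star):f(\bm x)\le f(\bm x_0)\}.
\end{equation}

In the Euclidean norm, $D$ can be replaced by $\|\bm x_0-\bm x^*\|$, and occasional long steps improve the exponent. The silver schedule attains $O(T^{-1.271})$ at selected stopping times \cite{AP,GSW}. Zhang, Lee, Du and Chen \cite{ZLDC} attained $O(T^{-1.119})$ at all stopping times, answering a question of \cite{KS}. The exponents of these two schedules are optimal among predetermined schedules \cite{YL,JH}. For a known horizon, adaptive stepsizes reach $O(T^{-1.275})$ \cite{Adapt} and randomized ones reach $O(T^{-1.35})$ \cite{Canopy}.

All of these analyses use the inner product. Acceleration by momentum does not need one: in $\ell_p$ it gives $O(T^{-2})$ for $1<p\le2$ and $O(T^{-1-2/p})$ for $2<p<\infty$ \cite{NN,AGJ}. This leaves a basic question about the newer mechanism.
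\begin{quote}
\emph{\textbf{Question:} In which norms can stepsizes alone accelerate steepest descent?}
\end{quote}

\paragraph{Overview of our results.}
Dimension-free rates concern a family of norms, and we work with block norms. For a finite-dimensional normed space $(E,|\cdot|)$ and $1<p<\infty$, let $\ell_p^d(E)$ be $E^d$ with the norm $\|\bm x\|=(\sum_j|x_j|^p)^{1/p}$. Taking $E=\mathbb R$ gives $\ell_p^d$. Taking $E=\ell_\infty^m$ gives blockwise sign updates, and taking matrices with the spectral norm gives blockwise orthogonalized updates. Call $(E,p)$ \emph{Euclidean} if $p=2$ and $|\cdot|$ comes from an inner product. This turns out to be the only case in which a schedule can accelerate.

\begin{theorem}\label{thm:main}
Suppose that $(E,p)$ is not Euclidean. There are $c,\nu>0$, depending only on $(E,p)$, such that the following hold.
\begin{itemize}
\item[(a)] For every nonnegative schedule $\{\alpha_t\}$ and every $T\ge1$, there are a dimension $d$, a $1$-smooth convex function $f$ on $\ell_p^d(E)$ with a minimizer $\bm x^*$, and a point $\bm x_0\ne\bm x^*$, for which the iterates \eqref{eq:SD} obey
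\begin{equation}\label{eq:main}
f(\bm x_T)-f^*\ge c\,\frac{\|\bm x_0-\bm x^*\|^2}{T^{1-\nu}}.
\end{equation}
\item[(b)] If $p=2$, then for every $N$ there is one such instance on which \eqref{eq:main} holds for all $1\le T\le N$ and \emph{all} sequences of nonnegative stepsizes, however ties in \eqref{eq:SD} are broken.
\end{itemize}
\end{theorem}

We draw three conclusions.
\begin{itemize}
\item \emph{Acceleration characterizes inner products.} With \cite{ZLDC}, part (a) shows that a nonnegative schedule with a dimension-free $o(1/T)$ rate exists if and only if $(E,p)$ is Euclidean. Otherwise even $O(\|\bm x_0-\bm x^*\|^2/T)$ is unattainable. Part (a) also applies to Schatten-$p$ norms with $p\ne2$, by letting $f$ depend only on the diagonal.
\item \emph{No stepsize rule helps when $p=2$.} In part (b) the stepsizes may be chosen with full knowledge of $f$, and $E$ may be an arbitrarily small perturbation of the Euclidean plane. The function itself is not hard. Since the norm is equivalent to a Euclidean one, ordinary GD with the rescaled schedule of \cite{ZLDC} minimizes it at the rate $O(T^{-1.119})$.
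\item \emph{The constant stepsize is optimal.} Theorem~\ref{thm:QG} gives the lower bounds $\Omega(D^2/T)$ and, under quadratic growth, $\Omega(\kappa)$ steps, in both settings. Both are attained by $\alpha_t\equiv1$.
\end{itemize}
The results have limits. We do not treat negative stepsizes, and for $p\ne2$ we treat only predetermined schedules. The hard instances have very large dimension, so we say nothing about fixed $d$. We have not optimized $\nu$.

\paragraph{Other related work.}
Lower bounds for predetermined Euclidean schedules were developed in \cite{TFZH,MC,JCY,YL,JH}. We borrow two ideas from that line: chaining local hard functions at selected long steps \cite{MC,JCY,YL}, and integrating over a stepsize threshold \cite{JH}. Widely separated scales were used in \cite{GBR} to produce long gradient flow paths. The asymmetry of orthogonality in non-Euclidean spaces, which drives our construction, is classical \cite{James}. Vernimmen and Glineur \cite{VG} observed numerically that long steps are sensitive to relative gradient errors. In our setting the gradients are exact. Oracle lower bounds in $\ell_p$ \cite{GN} cannot give our results, since they also apply to momentum methods.

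\paragraph{Paper organization.}
Section~\ref{sec:pre} isolates the property of non-Euclidean norms that we need. Section~\ref{sec:analysis} constructs the hard instances and proves Theorem~\ref{thm:main}. Section~\ref{sec:QG} treats quadratic growth.

\paragraph{Notation.}
Let $q=p/(p-1)$, $\mathbb N=\{0,1,\dots\}$ and $a_+=\max\{a,0\}$. The Euclidean norm of a coefficient vector is $\|\cdot\|_2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $(E,p)$. One large constant $\Lambda=\Lambda(E,p)$ is fixed late in the argument, and we write $\lesssim_\Lambda$ when a constant may depend on it. From now on $(E,p)$ is not Euclidean.

\section{Preliminaries}\label{sec:pre}

\paragraph{Block vectors as random vectors.}
Let $\Omega$ be a probability space with $d$ atoms of positive mass. Rescaling the blocks identifies $\ell_p^d(E)$ isometrically with $L^p(\Omega;E)$. The dual is $L^q(\Omega;E^*)$, with the pairing $\langle\bm g,\bm x\rangle=\E\langle g,x\rangle$.

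Let $\mathcal S\subset E^*$ be the set of nonzero points where $|\cdot|_*$ is differentiable. It is dense and closed under multiplication by nonzero scalars. Define
\[
\psi(g)=|g|_*^{q-1}\,\nabla|g|_*\quad(g\in\mathcal S),\qquad\psi(0)=0.
\]
This map is odd and positively homogeneous of degree $q-1$, and $\langle g,\psi(g)\rangle=|g|_*^q$. The vectors $\bm g^\#$ are the subgradients of $\frac12\|\cdot\|_*^2$ at $\bm g$. Hence, if $\bm g\neq\bm 0$ takes values in $\mathcal S\cup\{0\}$, then $\bm g^\#$ is unique and
\begin{equation}\label{eq:sharp}
\bm g^\#=\|\bm g\|_*^{2-q}\,\psi(\bm g).
\end{equation}
The next lemma is the only place where we use that the norm is not Euclidean.

\begin{lemma}\label{lem:skew}
There are a finitely supported random vector $\xi\in\mathcal S$ and a vector $\zeta\in\mathcal S$ such that $\E\xi=0$ and $\langle\zeta,\E\psi(\xi)\rangle<0$.
\end{lemma}
\begin{proof}
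Suppose that every linear relation $\sum_jt_jg_j=0$ in $\mathcal S$ implies $\sum_jt_j\psi(g_j)=0$. Then $\psi$ agrees on $\mathcal S$ with a linear map $Q$. Homogeneity forces $q=2$, and density gives $|g|_*^2=\langle g,Qg\rangle$ for all $g$. So $(E,p)$ would be Euclidean.

Thus some relation has $\sum_jt_j\psi(g_j)\ne0$. Since $\psi$ is odd, we may flip signs to make every $t_j$ positive, and then normalize the $t_j$ to be probabilities. This defines $\xi$. The vector $\zeta$ exists because $\mathcal S$ is dense.
\end{proof}

For example, when $E=\mathbb R$ one can let $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise.

\paragraph{Prescribing the side effects of a step.}
In a Euclidean space the matrix $[\langle\bm a_k,\bm a_i^\#\rangle]$ is symmetric. Lemma~\ref{lem:skew} lets us prescribe a one-way interaction instead. The proof is in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
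Let $\eta=2^{1-q}/20$. There is $\gamma=\gamma(E,p)\in(0,1]$ with the following property. Let $B$ be an $M\times M$ matrix whose columns have Euclidean norm at most $\gamma$, with $B_{ki}=0$ whenever $|k-i|\le1$. Then there are a dimension $d$ and linear functionals $\bm a_1,\dots,\bm a_M$ on $\ell_p^d(E)$ such that:
\begin{itemize}
\item[(i)] $\|\sum_kc_k\bm a_k\|_*\lesssim\|\bm c\|_2$ for all $\bm c$. For every $\bm v\in\mathbb R^M$ there is $\bm y$ with $\|\bm y\|\lesssim\|\bm v\|_2$ and $\langle\bm a_k,\bm y\rangle=v_k$ for all $k$.
\item[(ii)] Let $\bm g=\sum_kc_k\bm a_k$, where $\bm c\ge\bm0$ is nonzero and supported on two consecutive indices. Extend $\bm c$ by zero. Then $\bm g^\#$ is unique, and for all $k$ and $\alpha\ge0$,
\begin{equation}\label{eq:effect}
\langle\bm a_k,\alpha\bm g^\#\rangle=\delta_k+\mu_{k-1}+\mu_k-\sum_jB_{kj}\delta_j,
\end{equation}
where
\[
\delta_k=\alpha G^{2-q}c_k^{q-1},\qquad
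\mu_k=\eta\alpha G^{2-q}(c_k+c_{k+1})^{q-1},\qquad
G^q=\sum_kc_k^q+\eta\sum_k(c_k+c_{k+1})^q.
\]
\end{itemize}
\end{lemma}

We call $\delta=\sum_k\delta_k$ the \emph{length} of the step. The formulas above imply
\begin{equation}\label{eq:length}
\delta\asymp\alpha\sum_kc_k,\qquad
\frac\eta2(\delta_k+\delta_{k+1})\le\mu_k\le\frac1{20}(\delta_k+\delta_{k+1}).
\end{equation}

\paragraph{A smoothed maximum.}
Given positive \emph{slopes} $s_0,\dots,s_n$ and a \emph{floor} $\ul\ge0$, set
\begin{equation}\label{eq:F}
F(\bm u)=\max\Big\{\sum_kc_k\Big(u_k-\frac{\ul}{s_k}\Big)-\frac12\|\bm c\|_2^2\;:\;\bm c\ge\bm0,\ \sum_k\frac{c_k}{s_k}\le1\Big\}.
\end{equation}
This is the Moreau envelope of $(\max_ks_ku_k-\ul)_+$. It is nonnegative, convex and $1$-smooth in the Euclidean norm. Its gradient is the maximizer
\[
c_k=(u_k-\lambda/s_k)_+,
\]
where the \emph{level} $\lambda$ is the smallest number in $[\ul,\infty)$ for which $\sum_kc_k/s_k\le1$. We use three immediate consequences.
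\begin{itemize}
\item[(F1)] $c_k>0$ if and only if $s_ku_k>\lambda$. Also, $s_ku_k\le\lambda+s_k^2$ for all $k$.
\item[(F2)] If $\lambda>\ul$, then $\sum_kc_k/s_k=1$ and $F(\bm u)\ge\lambda-\ul$.
\item[(F3)] $F(\bm u)\le(\max_ks_ku_k-\ul)_+$. If $s_ku_k\le\ul$ for all $k$, then $F$ and its gradient vanish.
\end{itemize}

\section{Analysis}\label{sec:analysis}

\subsection{Construction of the hard instances}\label{sec:const}

Choose $\omega\in[0.9,1)$ so close to $1$ that
\begin{equation}\label{eq:theta}
\beta:=\gamma\sqrt{(1-\omega^2)/2}\qquad\text{satisfies}\qquad\theta:=(\omega^3+\beta/2)^{1/3}>1.
\end{equation}
This is possible because $\beta$ has order $\sqrt{1-\omega}$. Let $\Lambda\ge32/\eta$ be a large constant, to be fixed in Lemma~\ref{lem:restart}, and put
\[
\nu=\frac{\log\theta}{\log(\theta\Lambda)}\in(0,1).
\]

\paragraph{Cascades.}
A \emph{cascade} has pieces $k=0,\dots,n$, a scale $r>0$, an initial clock $\tau_0\ge1$, an offset $o\ge0$ and a floor $\ul\ge0$. It is the function $F(\bm u)$ of \eqref{eq:F} with
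\[
s_k=\frac r{\tau_0}\Lambda^{-k-1},\qquad u_k=\langle\bm a_k,\bm x\rangle-o\,\omega^k.
\]
Each cascade has its own functionals $\bm a_k$, chosen below.

\paragraph{Codes.}
A \emph{code} $\cw$ is a finite, possibly empty, list of tuples $\bm j=(n,j_0,j_1,j_2)\in\mathbb N\times\mathbb Z\times\mathbb N^2$, followed by an integer $n_{\rm last}\in\mathbb N$. It specifies a sequence of cascades, one for each tuple and one more at the end.
\begin{itemize}
\item The first cascade has scale $1$ and offset $0$. Its initial clock is $1$ in the proof of Theorem~\ref{thm:main} and will be larger in Section~\ref{sec:QG}. All other cascades have initial clock $1$.
\item A cascade with scale $r$ and tuple $\bm j$ has pieces $0,\dots,n$. The scale and offset of its successor, and its own floor, are
\begin{equation}\label{eq:code}
r'=2^{j_0}r,\qquad o'=j_1r',\qquad\ul=j_2\cdot\eta s_nr'/2.
\end{equation}
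\item The last cascade has pieces $0,\dots,n_{\rm last}$ and floor $0$.
\end{itemize}
The \emph{weight} of the code is
\[
W(\cw)=\frac1{n_{\rm last}+1}\prod_{\bm j\in\cw}w(\bm j),\qquad
w(\bm j)=\frac1{5(n+1)(|j_0|+1)(j_1+1)(j_2+1)}.
\]
Since $\sum_{\bm j}w(\bm j)^2=\frac1{25}(\pi^2/6)^3(\pi^2/3-1)<\frac12$, we have
\begin{equation}\label{eq:kraft}
W(\cw)\le1,\qquad\sum_{\cw}W(\cw)^2\le4.
\end{equation}

\paragraph{The instance of a code.}
List the pieces of all cascades in order, leaving one unused index between consecutive cascades. Define $B$ as follows. The column of piece $j$ of a cascade has the entry $\beta\omega^{k-j-2}$ at each piece $k\ge j+2$ of the same cascade, and the entry $\beta\omega^k$ at each piece $k$ of the next cascade. All other entries are zero. By \eqref{eq:theta}, every column has norm at most $\gamma$, so Lemma~\ref{lem:real} supplies the functionals.

Let $f_\cw$ be the sum of the cascades. It is convex and nonnegative, and $f_\cw(\bm0)=0$. By Lemma~\ref{lem:real}(i) it is $L$-smooth for some $L=L(E,p)\ge1$. The same lemma gives a point $\bm x_0$ with $\|\bm x_0\|\lesssim1$ such that $\langle\bm a_k,\bm x_0\rangle$ equals $\omega^k$ on the first cascade and $0$ on the others.

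Suppose that at some iteration only one cascade has a nonzero gradient, and that this gradient is supported on two consecutive pieces. By \eqref{eq:effect}, the step changes the coordinates of this cascade by
\begin{equation}\label{eq:update}
u_k\leftarrow u_k-\delta_k-\mu_{k-1}-\mu_k+\beta\sum_{j\le k-2}\omega^{k-j-2}\delta_j.
\end{equation}
It adds $\beta\omega^k\delta$ to coordinate $k$ of the next cascade, and leaves all other cascades unchanged.

\subsection{A first look at the main ideas}

\paragraph{Overshoots grow.}
A long step may run past a bend of the objective. Euclidean schedules can afford this because the following short steps repair the overshoot at a proportional cost. In a cascade, descending along one piece pushes the iterate uphill on many later and flatter pieces. The column of $B$ that describes this push has small Euclidean norm but a large sum. As a result, an overshoot of size $r$ still produces a slope of order $r\tau^{\nu-1}$ after steps of total size $\tau$. For Euclidean gradient flow the corresponding bound is $r/\tau$.

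\paragraph{Long steps compound the growth.}
At a long step we can switch off the current cascade and let the overshoot start a new one. If steps of size $h$ are separated by stretches of total size about $h$, each restart enlarges the scale by a power of $h$. A schedule can avoid this growth only if its average stepsize is bounded.

\paragraph{The restarts can be guessed.}
The instance depends on the stepsizes only through four integers per restart. The gain from a restart pays for guessing these integers, as in Kraft's inequality. When $p=2$, steepest descent acts independently on different blocks, so a weighted direct sum over codes is hard for all stepsize sequences at once.

\subsection{Key lemmas}

We first study a cascade with infinitely many pieces and floor $0$. Start it from $u_k=\hat r\omega^k$ with $\hat r\in[r,4r]$, and let it evolve by \eqref{eq:update} with arbitrary nonnegative stepsizes. We call this scalar recursion the \emph{free run}. Lemma~\ref{lem:free} shows in particular that its gradient always has the support that \eqref{eq:update} requires.

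At a given iteration, the \emph{clock} $\tau$ is $\tau_0$ plus the sum of the stepsizes used so far in the run. Let $z_k$ and $m_k$ be the sums of the past values of $\delta_k$ and $\mu_k$, with $z_{-1}=0$, and let $Z=\sum_kz_k$. Then
\begin{equation}\label{eq:ub}
u_k=b_k-z_k-m_{k-1}-m_k,\qquad\text{where}\quad b_0=\hat r,\quad b_{k+1}=\omega b_k+\beta z_{k-1}.
\end{equation}
Define the \emph{front} $i=\min\{k:u_k>0\}$ and the \emph{amplitude} $b=b_{i+1}$. Call the next step \emph{violent} if its length satisfies $\delta>\Lambda b/8$.

\begin{lemma}\label{lem:free}
The front of a free run never decreases, and the following hold at every iteration.
\begin{itemize}
\item[(a)] The gradient $\bm c$ is supported on $\{i,i+1\}$, and
\[
s_{i+1}\le c_i+c_{i+1}\le s_i,\qquad s_{i+1}b/4\le\lambda\le2s_ib.
\]
A step that is not violent does not increase $\lambda$.
\item[(b)] $b\gtrsim r\theta^i$ and $Z+\sum_{k\le i+1}b_k\lesssim b$.
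\item[(c)] $b\lesssim_\Lambda s_i\tau$ and $s_i\gtrsim_\Lambda\dfrac r\tau\Big(\dfrac\tau{\tau_0}\Big)^\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Assume that the support claim holds at all earlier iterations. A step taken with front $i'$ does not increase $u_k$ for any $k\le i'+1$. So the front has not decreased, and $z_k=0$ for $k\ge i+2$. From $u_i>0$ we get $z_i<b_i\le2b$. From $b\ge r\omega^{i+1}$ we get $s_i\le2b/\Lambda$.

We claim that $z_{i+1}\le b/4$. If $z_{i+1}>0$, consider the first iteration with $c_{i+1}>0$. The front was already $i$ then, so $b_i$ and $b_{i+1}$ have not changed since. At that iteration, (F1) gave
\[
s_i(u_i-s_i)\le\lambda<s_{i+1}u_{i+1}\le s_{i+1}b,
\]
and hence $u_i\le3b/\Lambda$. By \eqref{eq:length}, $u_i$ has since decreased by at least $\eta z_{i+1}/2$. As it is still positive, $z_{i+1}\le6b/(\eta\Lambda)\le b/4$.

Now \eqref{eq:length} and \eqref{eq:ub} give
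\[
u_{i+1}\ge b-z_{i+1}-\tfrac1{20}(z_i+2z_{i+1})\ge b/2.
\]
By (F1), $\lambda\ge s_{i+1}(b/2-s_{i+1})\ge s_{i+1}b/4$. For $k\ge i+2$ we have $u_k\le b_k\le b+z_i+z_{i+1}\le4b$, so $s_ku_k<\lambda$ and $c_k=0$. For $k<i$ we have $u_k\le0$, so again $c_k=0$. This proves the support claim. The bounds on $c_i+c_{i+1}$ follow from (F2). The upper bound on $\lambda$ follows from (F1) and $u_i,u_{i+1}\le2b$.

After a step with $\delta\le\Lambda b/8$, each $k\ge i+2$ satisfies $s_ku_k\le s_{i+2}(4b+\delta)\le s_{i+1}b/4\le\lambda$. The other coordinates have not increased. The old level therefore still satisfies $\sum_kc_k/s_k\le1$, and the new level is no larger.

(b) For $0\le k<i$, the inequality $u_k\le0$ gives $b_k\le1.1(z_{k-1}+z_k+z_{k+1})$. Consequently,
\begin{equation}\label{eq:growth}
b_{k+3}=\omega^3b_k+\beta(\omega^2z_{k-1}+\omega z_k+z_{k+1})\ge(\omega^3+\beta/2)b_k=\theta^3b_k.
\end{equation}
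With $b_{k+1}\ge\omega b_k$, this gives $b_k\lesssim\theta^{k-i}b$ for all $k\le i+1$. Taking $k=0$ proves the first bound, and summing gives $\sum_{k\le i+1}b_k\lesssim b$. Finally, $\beta z_j\le b_{j+2}$ for $j\le i-1$, and $z_i+z_{i+1}\le3b$. So $Z\lesssim b$.

(c) The quantity $z_j$ grows only while the front is $j-1$ or $j$. By (a) and \eqref{eq:length}, $z_j\lesssim\Lambda s_j\tau$. If $i\ge2$, then \eqref{eq:growth} with $k=i-2$ gives
\[
(1-\omega^3/\theta^3)\,b\le z_{i-3}+z_{i-2}+z_{i-1}\lesssim_\Lambda s_i\tau.
\]
If $i\le1$, the same bound follows from $b\le4r+z_0$ and $r=\Lambda s_0\tau_0$. Combining it with $b\gtrsim r\theta^i$ yields $(\theta\Lambda)^i\lesssim_\Lambda\tau/\tau_0$. Since $\Lambda=(\theta\Lambda)^{1-\nu}$, we obtain $\Lambda^{-i}\gtrsim_\Lambda(\tau/\tau_0)^{\nu-1}$, which is the second claim.
\end{proof}

The next lemma ends one cascade and starts its successor within a single step.

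\begin{lemma}\label{lem:restart}
If $\Lambda$ is large enough, there are constants $h_0\ge1$ and $c_1\in(0,1]$ such that the following holds. Consider a free run with no violent step before iteration $t$. Let $i$ and $\tau$ be its front and clock at iteration $t$. Suppose that step $t$ is violent or that $\alpha_t\ge h_0$. Then there is a tuple $\bm j$ with $n=i+1$ such that:
\begin{itemize}
\item[(a)] The cascade specified by $\bm j$ has the same gradients as the free run up to and including iteration $t$. Its value and gradient vanish at iteration $t+1$.
\item[(b)] The next cascade has nonpositive coordinates up to iteration $t$. At iteration $t+1$ its coordinates are $\hat r'\omega^k$ with $\hat r'\in[r',4r']$.
\item[(c)] The \emph{gain} $\Gamma:=2^{j_0}w(\bm j)$ obeys
\begin{equation}\label{eq:gain}
\Gamma\ge c_1\Big(\frac{\alpha_t}{\tau_0}\Big)^{\nu/2}\min\Big\{1,\frac{\alpha_t}\tau\Big\}^4.
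\end{equation}
If the step is violent, then also $\Gamma\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b,Z,\lambda$ refer to iteration $t$, and let $\delta>0$ be the length of step $t$.

\emph{Starting the next cascade.} Choose $j_0$ so that $2r'\le\beta\delta<4r'$, and let $j_1=\lceil\beta Z/r'\rceil$. Up to iteration $t$, coordinate $k$ of the next cascade is at most $(\beta Z-o')\omega^k\le0$. After the step it equals $\hat r'\omega^k$, where
\[
\hat r'=\beta(Z+\delta)-o'\in[\beta\delta-r',\beta\delta]\subset[r',4r'].
\]

\emph{Ending the current cascade.} The coordinates $u_k$ with $k<i$ stay nonpositive. The step lowers each of $u_i$ and $u_{i+1}$ by at least $\mu_i\ge\eta\delta/2$.
\begin{itemize}
\item If the step is violent, then $\eta\delta/2\ge2b$, so both coordinates become nonpositive. Take $j_2=0$.
\item Otherwise $\alpha_t\ge h_0$. Since $\delta\gtrsim\alpha_ts_n$, a large $h_0$ ensures $s_i^2\le\eta s_n\delta/4$. By (F1), after the step we have $s_ku_k\le\lambda-\eta s_n\delta/4$ for $k=i,i+1$. Take the largest $j_2$ with $\ul\le\lambda$. The spacing of the floors in \eqref{eq:code} is $\eta s_nr'/2\le\eta s_n\delta/4$, so $\ul\ge\lambda-\eta s_n\delta/4$.
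\end{itemize}
In both cases (F3) applies at iteration $t+1$. Up to iteration $t$, Lemma~\ref{lem:free} shows that the level of the free run is at least $\lambda\ge\ul$, and that its gradient is supported on $\{0,\dots,n\}$. So neither the floor nor the truncation changes these gradients. This proves (a) and (b).

\emph{The gain.} Put $x=\delta/r\asymp2^{j_0}$ and $y=\min\{1,\delta/b\}$. Lemma~\ref{lem:free}(b) gives $x\gtrsim\theta^iy$ and $Z\lesssim b$. Together with $\lambda\le2s_ib$, these imply
\begin{equation}\label{eq:ints}
n+1\lesssim(x/y)^{1/4},\qquad|j_0|+1\lesssim(x/y^2)^{1/4},\qquad j_1+1\lesssim1/y,\qquad j_2+1\lesssim_\Lambda1/y.
\end{equation}
Hence $\Gamma\gtrsim_\Lambda x^{1/2}y^3$.

For a violent step, $j_2=0$, $y=1$ and $x\gtrsim\Lambda$. Thus $\Gamma\gtrsim\sqrt\Lambda$ with a constant independent of $\Lambda$. We fix $\Lambda$ so large that this gives $\Gamma\ge1$.

For either kind of step, $\delta\gtrsim_\Lambda\alpha_ts_i$ and Lemma~\ref{lem:free}(c) give
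\[
x\gtrsim_\Lambda\Big(\frac{\alpha_t}{\tau_0}\Big)^\nu\Big(\frac{\alpha_t}\tau\Big)^{1-\nu},\qquad
y\gtrsim_\Lambda\min\Big\{1,\frac{\alpha_t}\tau\Big\},
\]
and \eqref{eq:gain} follows.
\end{proof}

Now that $\Lambda$ is fixed, we drop it from the notation $\lesssim_\Lambda$.

Given stepsizes $\alpha_0,\dots,\alpha_{T-1}$, we build a code as follows. Follow the free run of the first cascade from $\hat r=1$. At every violent step, and at any other steps of size at least $h_0$ that we select, perform a \emph{restart}: append the tuple of Lemma~\ref{lem:restart} and continue with the free run of the next cascade. At iteration $T$, set $n_{\rm last}=i+1$.

By induction on $t$, steepest descent on $f_\cw$ reproduces these free runs up to iteration $T$. Indeed, finished cascades have zero gradient and are not moved by later steps, while cascades that have not started have nonpositive coordinates.

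It remains to select the restarts. The next lemma shows that a large total stepsize always allows a profitable selection.

\begin{lemma}\label{lem:long}
There are constants $C_1\ge1$ and $c_2>0$ such that the following holds. Let $A\ge C_1T$. Suppose that a cascade with $\tau_0\in\{1,A\}$ starts at iteration $t_0$ and that $\sum_{t_0\le t<T}\alpha_t>A$. Then the procedure above can be continued through one or more restarts at steps $t<T$, each at a clock of at most $2A$, so that the product of the gains is at least $1$ if $\tau_0=1$, and at least $c_2$ if $\tau_0=A$.
\end{lemma}

\begin{proof}
Choose $h_1\ge h_0$ and $\varrho\in(0,c_1/16]$ such that
\[
c_1h_1^{\nu/10}\ge81e,\qquad\frac{10}\nu h_1^{-\nu/10}\le\frac13,\qquad\varrho\Big(7+6\log\frac1\varrho\Big)\le\frac13,
\]
and take $C_1\ge h_1/\varrho$. Let $I$ be the shortest segment of steps that starts at $t_0$ and has sum greater than $A$. Every restart within $I$ occurs at a clock of at most $2A$. We will select some steps of $I$ and stop after the last of them. Additional restarts at violent steps have gain at least $1$, so we may omit them from the product.

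\emph{Case 1: some step in $I$ has size at least $\varrho A$.} Select this step. By \eqref{eq:gain}, its gain is at least $c_1(\varrho A/\tau_0)^{\nu/2}(\varrho/2)^4$. This is a positive constant if $\tau_0=A$. If $\tau_0=1$, it is at least $1$ once $C_1$ is large enough.

\emph{Case 2: all steps in $I$ are smaller than $\varrho A$.} Let $Q(h)$ count the steps in $I$ that exceed $h$. We claim that some $h\in[h_1,\varrho A]$ satisfies
\begin{equation}\label{eq:many}
R:=Q(h)-1\ge Ah^{-1-\nu/10}+6\log(A/h).
\end{equation}
Otherwise we would reach the contradiction
\[
A<\int_0^{\varrho A}Q(h)\,\mathrm dh\le h_1T+\frac{10}\nu h_1^{-\nu/10}A+\varrho\Big(7+6\log\frac1\varrho\Big)A\le A.
\]
Select all steps in $I$ that exceed this $h$. By \eqref{eq:gain}, the first has gain at least $\frac{c_1}{16}(h/A)^5\ge(h/A)^6$. The other $R$ selected steps end cascades with initial clock $1$. Their clocks $\tau_1,\dots,\tau_R$ sum to at most $R+A\le2A$. By \eqref{eq:gain}, the AM--GM inequality and \eqref{eq:many}, the product of their gains is at least
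\[
\prod_{j=1}^R\frac{c_1h^{\nu/2}}{(1+\tau_j/h)^4}
\ge\bigg[\frac{c_1h^{\nu/2}}{(1+2A/(Rh))^4}\bigg]^R
\ge\bigg[\frac{c_1h^{\nu/10}}{81}\bigg]^R\ge e^R\ge(A/h)^6.
\]
The product of all gains is therefore at least $1$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $T\ge1$ and $A\ge C_1T$, and let the first cascade have initial clock $\tau_0\in\{1,A\}$. For any nonnegative $\alpha_0,\dots,\alpha_{T-1}$, there is a code $\cw$ such that steepest descent on $f_\cw$ obeys
\[
W(\cw)^2f_\cw(\bm x_T)\gtrsim\begin{cases}A^{\nu-1}&\text{if }\tau_0=1,\\A^{-1}&\text{if }\tau_0=A.\end{cases}
\]
Each cascade has clock at most $2A$ at the last iteration of its run. For fixed $T$, $A$ and $H$, only finitely many codes arise from stepsizes in $[0,H]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:long} repeatedly, as long as the remaining stepsizes sum to more than $A$. Each application advances time, so this process ends. After that, restart only at violent steps. All clocks are then at most $2A$. The product $S$ of all gains satisfies $S\gtrsim1$, because only the first application can contribute a factor below $1$.

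Let $r,i,b,\lambda,\tau$ refer to the last cascade at iteration $T$, and let $\tau_0'$ be its initial clock. By definition, $S=r\prod_{\bm j}w(\bm j)$. By (F2) and Lemma~\ref{lem:free},
\[
W(\cw)^2f_\cw(\bm x_T)\ge\frac{S^2\lambda}{r^2(i+2)^2}\gtrsim\frac{s_ib}{r^2(i+2)^2}\gtrsim\frac{s_i}r\gtrsim\frac1\tau\Big(\frac\tau{\tau_0'}\Big)^\nu.
\]
Since $\tau_0'\le\tau\le2A$, the right side is at least $1/(2A)$. When $\tau_0'=1$ it is at least $(2A)^{\nu-1}$.

For finiteness, note that a code has at most $T$ tuples. Lemma~\ref{lem:free}(c) bounds every front in terms of $A$. At each restart, the quantities in \eqref{eq:ints} satisfy $1/A\lesssim y\lesssim x\lesssim H$. So all integers in the code are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Dividing the objective by $L$ and multiplying the stepsizes by $L$ leaves the iterates unchanged. It therefore suffices to construct $L$-smooth instances. We take $\bm x^*=\bm0$, and give every cascade initial clock $1$.

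\paragraph{Part (a).}
Apply Lemma~\ref{lem:code} with $A=C_1T$. Since $W(\cw)\le1$ and $\|\bm x_0\|\lesssim1$, the function $f_\cw$ satisfies \eqref{eq:main}.

\paragraph{Part (b).}
Let $p=2$. We first rule out very large steps with a quadratic. Fix $\phi\in E^*$ with $|\phi|_*=1$ and distinct numbers $\rho_0,\dots,\rho_N\in[1/2,1]$. On $\ell_2^{N+1}(E)$, define
\[
f_\circ(\bm y)=\frac12\sum_{j=0}^N\rho_j\langle\phi,y_j\rangle^2.
\]
Start from a unit vector with $\langle\phi,y_j\rangle=(N+1)^{-1/2}$ for all $j$. A step of size $\alpha$ multiplies $\langle\phi,y_j\rangle$ by $1-\alpha\rho_j$. After $T\le N$ steps, the value is
\[
\frac1{2(N+1)}\sum_{j=0}^N\rho_jP(\rho_j)^2,\qquad P(\rho)=\prod_{t<T}(1-\alpha_t\rho).
\]
This is a squared norm on the polynomials of degree at most $N$. Hence it is at least $P'(0)^2/H^2$ for some $H=H(N)$. Since $|P'(0)|=\sum_{t<T}\alpha_t$, the value is at least $1$ whenever some step exceeds $H$.

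Let $\mathcal W$ be the finite set of codes that Lemma~\ref{lem:code} produces for $T\le N$, $A=C_1T$ and stepsizes in $[0,H]$. On the $\ell_2$-sum of the corresponding spaces, which is again of the form $\ell_2^d(E)$, define
\begin{equation}\label{eq:sum}
f\big(\bm y,(\bm x^\cw)_{\cw\in\mathcal W}\big)=f_\circ(\bm y)+\sum_{\cw\in\mathcal W}W(\cw)^2f_\cw\big(\bm x^\cw/W(\cw)\big).
\end{equation}
This function is convex and $L$-smooth, with minimum $0$ at the origin. Start component $\cw$ at $W(\cw)$ times the initial point of $f_\cw$. By \eqref{eq:kraft}, the full initial point has norm $\lesssim1$.

Because $p=2$, the maximization in \eqref{eq:SD} separates over the components. Up to the factor $W(\cw)$, component $\cw$ thus performs steepest descent on $f_\cw$ with the common stepsizes.

Now take any nonnegative stepsizes and any $1\le T\le N$. If one of the first $T$ steps exceeds $H$, the first term of \eqref{eq:sum} is at least $1$ at iteration $T$. Otherwise, Lemma~\ref{lem:code} provides a term that is $\gtrsim T^{\nu-1}$. The directions in that component are unique by Lemma~\ref{lem:real}(ii), so ties play no role. All terms are nonnegative, and \eqref{eq:main} follows. \qed

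\section{Extension to problems with quadratic growth}\label{sec:QG}

One might suspect that Theorem~\ref{thm:main} only reflects the normalization by $\|\bm x_0-\bm x^*\|$, and that acceleration returns under the assumptions that make steepest descent converge at its usual rate. We now exclude this.

A $1$-smooth convex function has \emph{quadratic growth with condition number $\kappa$} if
\[
f(\bm x)-f^*\ge\frac1{2\kappa}\dist(\bm x,X^\star)^2\qquad\text{for all }\bm x.
\]
This is weaker than strong convexity, and our instances are not strongly convex. By convexity it implies $\|\nabla f(\bm x)\|_*^2\ge(f(\bm x)-f^*)/(2\kappa)$. So in every norm, a step with $\alpha_t=1$ multiplies the error by at most $1-1/(4\kappa)$, and $O(\kappa)$ steps reduce it by any fixed factor. In the Euclidean norm, the schedule of \cite{ZLDC} does so in $O(\kappa^{0.894})$ steps.

\begin{theorem}\label{thm:QG}
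Suppose that $(E,p)$ is not Euclidean. There is $c=c(E,p)>0$ such that the following hold for all $\kappa\ge1/c$.
\begin{itemize}
\item[(a)] For every nonnegative schedule and every $1\le T\le c\kappa$, there are a $1$-smooth convex function on some $\ell_p^d(E)$ having quadratic growth with condition number $\kappa$, and an initial point, such that
\begin{equation}\label{eq:QG}
f(\bm x_T)-f^*\ge c\,\big(f(\bm x_0)-f^*\big)>0.
\end{equation}
\item[(b)] If $p=2$, one such instance satisfies \eqref{eq:QG} for all $1\le T\le c\kappa$ and all sequences of nonnegative stepsizes.
\end{itemize}
\end{theorem}

Quadratic growth gives $D^2\le2\kappa(f(\bm x_0)-f^*)$. Taking $\kappa=T/c$ therefore yields
\[
f(\bm x_T)-f^*\ge\frac{c^2D^2}{2T}.
\]
Thus no predetermined nonnegative schedule improves \eqref{eq:textbook} by more than a constant factor. When $p=2$, no nonnegative stepsize rule of any kind does.

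\begin{proof}[Proof of Theorem~\ref{thm:QG}]
Let $A$ be a small constant multiple of $\kappa$, let $T\le A/C_1$, and give the first cascade initial clock $A$. Take the code $\cw$ from Lemma~\ref{lem:code}. For each cascade, put $v_k=(u_k-\ul/s_k)_+$ and replace $F$ by
\[
\widetilde F(\bm u)=F(\bm u)+\tfrac12\big(\|\bm v\|_2-U\big)_+^2,\qquad U=C_2As_n,
\]
where $C_2\ge1$ is a constant. The added term is half the squared distance to a convex set, so it is convex and $1$-smooth. Call the resulting $2L$-smooth function $\widetilde f_\cw$.

\emph{The trajectory is unchanged.} Before and after the run of a cascade, we have $\bm v=\bm0$. During the run, $\|\bm v\|_2\le\sum_{k\le n}b_k$. The $b_k$ do not decrease with time, so we may evaluate this sum at the last iteration of the run. There $n=i+1$ and $\tau\le2A$, and Lemma~\ref{lem:free}(b,c) gives $\sum_{k\le n}b_k\lesssim As_n$. For large $C_2$, the added terms and their gradients vanish up to iteration $T$.

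\emph{Quadratic growth.} Every $\bm c\ge\bm0$ with $\|\bm c\|_2\le s_n/2$ is feasible in \eqref{eq:F}. Choosing $\bm c$ parallel to $\bm v$ gives
\[
F(\bm u)\ge\tfrac12\|\bm v\|_2\min\{\|\bm v\|_2,s_n/2\}.
\]
If $\|\bm v\|_2\le2U$, this is at least $\|\bm v\|_2^2/(8C_2A)$. Otherwise the added term is at least $\|\bm v\|_2^2/8$. In both cases $\widetilde F(\bm u)\gtrsim\|\bm v\|_2^2/A$.

By Lemma~\ref{lem:real}(i), one displacement lowers every coordinate $u_k$ of every cascade by the corresponding $v_k$. It leads to a minimizer, and its squared norm is at most a constant times the sum of $\|\bm v\|_2^2$ over the cascades. Hence
\begin{equation}\label{eq:QGbound}
\widetilde f_\cw(\bm x)\gtrsim\dist(\bm x,X^\star)^2/A\qquad\text{for all }\bm x.
\end{equation}
If $A/\kappa$ is a small enough constant, then $\widetilde f_\cw/(2L)$ is $1$-smooth and has quadratic growth with condition number $\kappa$. We rescale the stepsizes as in Section~\ref{sec:proof}.

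\emph{Conclusion.} By (F3), $\widetilde f_\cw(\bm x_0)\le1/A$. By Lemma~\ref{lem:code}, $W(\cw)^2\widetilde f_\cw(\bm x_T)\gtrsim1/A$. This proves (a).

For (b), let $N=\lfloor A/C_1\rfloor$. Form the sum \eqref{eq:sum} with the functions $\widetilde f_\cw$, over all codes that arise for this $A$, for $T\le N$ and for stepsizes in $[0,H(N)]$. Multiply the initial point of $f_\circ$ by $A^{-1/2}$. The bound \eqref{eq:QGbound} holds for $f_\circ$ as well, and it is preserved by the rescaling and the $\ell_2$-sum in \eqref{eq:sum}. By \eqref{eq:kraft}, the initial value is at most $5/A$. As in Section~\ref{sec:proof}, for any stepsizes and any $1\le T\le N$, one of the terms is $\gtrsim1/A$ at iteration $T$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

\paragraph{Signs with prescribed correlations.}
Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs. As $\varphi$ ranges over the functions $\{\pm1\}^M\to[-1,1]$, the vectors $(\E[\varepsilon_k\varphi(\bm\varepsilon)])_k$ form a compact convex set. Its support function is $\E|\sum_kt_k\varepsilon_k|$, which is at least $\|\bm t\|_2/\sqrt3$ by Khintchine's inequality. So the set contains the Euclidean ball of radius $1/\sqrt3$. Every vector in this ball therefore equals $(\E[\varepsilon_k\sigma])_k$ for a random sign $\sigma$, namely one whose conditional mean is the corresponding $\varphi(\bm\varepsilon)$.

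\paragraph{The functionals.}
Take $\xi$ and $\zeta$ from Lemma~\ref{lem:skew}. We use the following mutually independent families of finitely supported random variables:
\begin{itemize}
\item the signs $\varepsilon_k$, together with signs $\sigma_1,\dots,\sigma_M$ whose correlations with them are chosen below;
\item independent copies $\xi_1,\dots,\xi_M$ of $\xi$;
\item independent uniform signs $\varepsilon_0',\dots,\varepsilon_M'$;
\item independent labels $K_1,\dots,K_{M+1}$, uniform on $\{0,1,2\}$;
\item a label $J$, uniform on $\{0,1,2,3\}$.
\end{itemize}
Let $\Omega$ be their joint support. Put $\chi_k=\mathbf1\{K_k=1,K_{k+1}=0\}$ and $\chi_k'=\mathbf1\{K_k=2,K_{k+1}=0\}$, and define
\[
\bm e_k=\mathbf1\{J=3\}\big(\chi_k\sigma_k\xi_k+\chi_k'\varepsilon_k\zeta\big),\qquad
\bm w_k=\mathbf1\{J=(k\bmod3)\}\,\varepsilon_k'\zeta',
\]
\[
\bm a_k=\bm e_k+\eta^{1/q}(\bm w_{k-1}+\bm w_k).
\]
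Here we rescale $\xi$ and $\zeta$ by a common positive factor so that $\|\bm e_k\|_*=1$, and $\zeta'$ is the positive multiple of $\zeta$ for which $\|\bm w_k\|_*=1$. These factors depend only on $(E,p)$.

Let $k\ne i$. In $\langle\bm e_k,\psi(\bm e_i)\rangle$, the terms containing $\xi_k$ vanish, because $\xi_k$ is centered and independent of the other factors. The term containing $\varepsilon_k\varepsilon_i$ also vanishes. What remains is
\[
\langle\bm e_k,\psi(\bm e_i)\rangle=\tfrac14\,\E[\chi_k'\chi_i]\;\E[\varepsilon_k\sigma_i]\;\langle\zeta,\E\psi(\xi)\rangle.
\]
The factor $\E[\chi_k'\chi_i]$ is $0$ when $|k-i|=1$ and $1/81$ when $|k-i|\ge2$. Set $\gamma_0=-\langle\zeta,\E\psi(\xi)\rangle/324>0$ and $\gamma=\min\{1,\gamma_0/\sqrt3\}$. By the first paragraph, we can choose each $\sigma_i$ so that $\E[\varepsilon_k\sigma_i]=B_{ki}/\gamma_0$ for all $k$. Then
\begin{equation}\label{eq:pairings}
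\langle\bm e_k,\psi(\bm e_i)\rangle=\mathbf1\{k=i\}-B_{ki},\qquad
\langle\bm w_k,\psi(\bm w_i)\rangle=\mathbf1\{k=i\}.
\end{equation}
All mixed pairings vanish, since every $\bm e_k$ and every $\bm w_i$ have disjoint supports.

\paragraph{Proof of (i).}
A sum $\sum_kc_kY_k$ of independent, centered, uniformly bounded random vectors in a fixed finite-dimensional space has $L^q$ and $L^p$ norms $\lesssim\|\bm c\|_2$. This follows from Hoeffding's inequality in each coordinate. Apply this fact to the three parts of $\sum_kc_k\bm a_k$: condition on everything but the $\xi_k$ for the terms in $\xi_k$, and on the labels for the terms in $\varepsilon_k$ and in $\varepsilon_k'$. This gives the first claim.

For the second, let $\bm y_i$ be the positive multiple of $\mathbf1\{J=3\}\chi_i'\varepsilon_i\psi(\zeta)$ with $\langle\bm e_i,\bm y_i\rangle=1$. As above, $\langle\bm a_k,\bm y_i\rangle=\mathbf1\{k=i\}$. The vector $\bm y=\sum_iv_i\bm y_i$ has the required pairings, and $\|\bm y\|\lesssim\|\bm v\|_2$ by the same moment bound.

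\paragraph{Proof of (ii).}
Write
\[
\bm g=\sum_kc_k\bm e_k+\eta^{1/q}\sum_k(c_k+c_{k+1})\bm w_k.
\]
If $\bm c$ is supported on $\{i,i+1\}$, only $\bm e_i,\bm e_{i+1},\bm w_{i-1},\bm w_i,\bm w_{i+1}$ occur. These five vectors have pairwise disjoint supports and take values in $\mathcal S\cup\{0\}$. Hence $\|\bm g\|_*=G$, and \eqref{eq:sharp} gives the unique direction
\[
\bm g^\#=G^{2-q}\Big[\sum_kc_k^{q-1}\psi(\bm e_k)+\eta^{(q-1)/q}\sum_k(c_k+c_{k+1})^{q-1}\psi(\bm w_k)\Big].
\]
Pairing with $\bm a_k$ and using \eqref{eq:pairings} yields \eqref{eq:effect}. \qed

\end{document}
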